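# A randomised inference algorithm for nondeterministic automata with a square-root number of states

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomised algorithm that, for any two disjoint finite sets of words $\mathcal P$ and $\mathcal N$, constructs a nondeterministic finite automaton accepting all of $\mathcal P$ and none of $\mathcal N$. If the sets have total sizes $n_{\mathcal P}$ and $n_{\mathcal N}$, and $n=n_{\mathcal P}+n_{\mathcal N}$, then the automaton has at most $\sqrt{n_{\mathcal N}}\cdot n^{o(1)}$ states. The expected running time is polynomial, and nothing is assumed about the alphabet or the examples. It follows that the number of states needed in the worst case is $\min(n_{\mathcal P},\sqrt{n_{\mathcal N}})$, up to a factor $n^{o(1)}$. It also follows that the minimum consistent nondeterministic automaton can be approximated within $n^{1/2+o(1)}$. This matches the hardness bound of Chalermsook, Laekhanukit and Nanongkai, and so determines the approximation exponent of the problem.

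## 1 Introduction

We study how many states are needed to solve the consistency problem, in which an automaton must be found that agrees with given positive and negative examples (Gold 1978). Högberg (2011) solves this problem for nondeterministic tree automata by randomised partition refinement. She measures the size of the output as a function of $n_{\mathcal P}$ and $n_{\mathcal N}$, and finds that it compresses random samples. Her construction, however, guarantees only the linear number of states of a prefix tree.

We determine the compression in states that can be guaranteed for words, that is, for monadic trees. The algorithm in Section 3 returns a consistent nondeterministic finite automaton (NFA) with
$$\sqrt{n_{\mathcal N}}\cdot n^{O(1/\log\log n)}$$
states on every sample. Section 4 shows that the exponent $1/2$ is optimal in two senses. Some samples have no substantially smaller automaton, and on others it is NP-hard to find one although it exists.

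The bound concerns states, and the number of transitions may still be linear. We do not obtain the corresponding result for branching trees.

### 1.1 The size of consistent automata

Pitt and Warmuth (1993) proved that a smallest consistent deterministic automaton is NP-hard to approximate within any polynomial of its size, even if an NFA may be returned. Chalermsook, Laekhanukit and Nanongkai (2014) obtained hardness within $n^{1-\epsilon}$ for deterministic automata, so the prefix tree is essentially the best approximation in that case. For NFAs they obtained $n^{1/2-\epsilon}$, and pointed out the remaining gap. Our algorithm closes the gap from above. We know of no published upper bound of the form $n^{1-\epsilon}$ for arbitrary samples.

Square-root bounds are known in special cases. Gruber and Holzer (2007) accept any set of binary words of length at most $\ell$ with $O(2^{\ell/2})$ states, by joining a prefix tree to a suffix tree; see also Kjos-Hanssen *et al.* (2021). This is a square root of the sample size only when the sample is nearly complete. Gasarch *et al.* (2020) study square-root constructions for cofinite unary languages. We borrow the idea of two automata joined by a layer of transitions.

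### 1.2 Separating words and fingerprints

The case of one positive and one negative example is the separating words problem (Robson 1989; Chase 2021; Bathie 2026). We use two ideas from that subject: counting positions modulo a prime (Robson 1996), and using aperiodic factors as landmarks (Robson 1989). A separator for each pair of examples does not suffice here, since one small automaton must serve all pairs at once.

Our basic automata combine such counters with fingerprints in the style of Karp and Rabin (1987). Landmarks are detected by the method of Aho and Corasick (1975). The idea of organising a collision analysis around the few accidental coincidences in a run is familiar from Bellare, Pietrzak and Rogaway (2005).

## 2 Preliminaries

### 2.1 Sets and numbers

The size of a set of words $\mathcal X$ is $n_{\mathcal X}=\sum_{w\in\mathcal X}(|w|+1)$. We fix disjoint nonempty sets $\mathcal P$ and $\mathcal N$, take the alphabet to be the letters occurring in them, and assume that $n$ exceeds a suitable constant. Let $k$ be the least power of two with $k^2\ge n_{\mathcal N}$.

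We write $a\lesssim b$ if $a\le b\cdot n^{c/\log\log n}$ for an absolute constant $c$. We put
$$C=\lceil n^{c'/\log\log n}\rceil,\qquad K=Ck,$$
where $c'$ is a sufficiently large constant. The constants hidden in $\lesssim$ do not depend on $c'$, so a quantity that is $\lesssim 1/C$ tends to zero.

We use three standard facts (Hardy and Wright 2008). For $2\le m\le n^2$, the integer $m$ has $\lesssim1$ divisors, the interval $(m,2m]$ contains $\Omega(m/\log m)$ primes, and $\varphi(m)\gtrsim m$.

### 2.2 Words

The empty word is $\varepsilon$. We write $v[i..j]$ for a factor of $v$ and $v[i..]$ for a suffix. By the theorem of Fine and Wilf (1965), a word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.

Words are viewed as nodes of a tree in which the children of $u$ are the words $ua$ and the prefixes of $u$ lie *above* it. The *weight* $\mathrm{wt}(u)$ is the number of words in $\mathcal N$ with prefix $u$. The word $u$ is *$\theta$-heavy* if $\mathrm{wt}(u)\ge\theta$. Since the weights sum to $n_{\mathcal N}$, at most $k^2/\theta$ words are $\theta$-heavy. Suffixes are treated by reversing all words.

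### 2.3 Finite automata

An NFA may have several initial states. A *reader* is an NFA without final states. Let $L$ and $R$ be readers. A *bridge* is a triple $(s,a,s')$ consisting of a state of $L$, a letter and a state of $R$. It *covers* the word $xay$ if $L$ can reach $s$ on $x$ and $R$ can reach $s'$ on the reversal of $y$. It is *safe* if it covers no word of $\mathcal N$.

For a set $B$ of bridges, $M(L,B,R)$ is the NFA formed from $L$, the reversal of $R$, and the transitions in $B$. Its initial states are those of $L$, and its final states are the initial states of $R$. It accepts exactly the words covered by some bridge in $B$.

### 2.4 Clouds

A *cloud* is a finite set of states on which every letter acts as a permutation. The action extends to the free group on the alphabet and is written on the right.

**Lemma 2.1** *For every integer $1\le Q\le 2k$, one can sample in expected polynomial time a cloud $S$ with $K\le|S|\lesssim K$ and the following properties, where $s$ is uniform in $S$.*

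*(a) If the exponents in the group word $\gamma$ sum to $\Delta$, with $0<|\Delta|\le n^2$, then $\Pr[s\gamma=s]\lesssim1/K$.*

*(b) If $x\ne x'$ are words of the same length $\ell$, then $\Pr[sx=sx']\lesssim(Q+\ell/Q)/K$.*

*(c) For every state, some prime $p>Q$ divides the length of every word that fixes it.*

*(d) Fix a family of equations as in (a) and (b) whose bounds sum to $\lesssim1/C$. With probability at least $1-n^{-3}$, at most a quarter of the states satisfy an equation in the family.*

*Proof.* Put $m=\lceil K/Q\rceil$ and $Q'=Q\lceil\log^3n\rceil$. Draw uniformly a prime $q\in(m,2m]$, and then a prime $p\in(Q',2Q']$ that does not divide $q(q-1)$. There are $\gtrsim Q$ choices for $p$. Draw a generator $\zeta$ of $\mathbb F_q^*$ and independent uniform values $\xi(c,a)\in\mathbb F_q$. The letter $a$ acts on $\mathbb Z_p\times\mathbb F_q$ by
$$(c,h)\mapsto\begin{cases}(c+1,\;h+\xi(c,a))&\text{if }c\ne p-1,\\(0,\;\zeta\,(h+\xi(c,a)))&\text{if }c=p-1.\end{cases}$$
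Part (c) is immediate.

In (a) we need $p\mid\Delta$, which has probability $\lesssim1/Q$ for every $q$. The second coordinate is then transformed by an affine map with slope $\zeta^{\Delta/p}$. This map has exactly one fixed point unless $q-1$ divides $\Delta$, which happens with probability $\lesssim1/m$.

For (b), choose a letter $a$ whose positions in $x$ and $x'$ differ. Let $F\in\mathbb F_q[X]$ be the difference of the generating polynomials of these two sets of positions, counted from zero. The difference of the two final states is a linear form in $\xi$. If the initial counter is $c_0$, the coefficients of the variables $\xi(c,a)$ are, up to a common nonzero factor, those of $X^{c_0}F$ modulo $X^p-\zeta^{-1}$. The collision probability is therefore $1/q$ unless $X^p-\zeta^{-1}$ divides $F$.

Each such binomial has $p-1$ distinct roots outside $\mathbb F_q$. No two binomials share such a root, since $\alpha^p,\alpha^{p'}\in\mathbb F_q^*$ with $p\neq p'$ implies $\alpha\in\mathbb F_q$. Hence at most $\ell/Q$ of the $\gtrsim Qm$ pairs $(p,\zeta)$ are bad, which gives (b).

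Let $S$ be the disjoint union of $\lceil\log^2n\rceil$ independent copies of this construction. Their sizes differ by a factor of at most four, so (a)–(c) persist. In (d), Markov's inequality shows that a copy has more than an eighth of its states satisfying an equation with probability at most $1/100$. By the Chernoff bound, with the stated probability at most a $1/32$ fraction of the copies do so. Finally, $1/8+4/32=1/4$. □

**Observation 2.2** *Let the variables $o_f$ be independent and uniform in given clouds. Regard an equation $o_e\gamma=o_f\gamma'$ as an edge between $e$ and $f$. A forest of $j$ equations holds with probability at most $K^{-j}$. Given that it holds, each single variable is still uniform.*

## 3 The inference algorithm

If $L$ and $R$ are clouds, two words of length $\ell$ may collide with probability about $\sqrt\ell/K$. This is too much when many negative examples share a long prefix or suffix with a positive one. But a word shared by many examples is heavy, and there are few heavy words. We therefore place checkpoints on the tree of heavy words and move to a fresh random state at each of them. A negative example that leaves this tree rarely finds its way back. Most of the examples for which this is hard to show can be stopped individually, at a small cost in states.

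The random reader $\mathrm{Reader}(\mathcal N)$ is the disjoint union of the following independent parts:

- the prefix tree of the $k$-heavy words;
- for every power of two $Q\le k$, a cloud with parameter $Q$ and a uniformly random initial state;
- for every power of two $1<\theta<k$, the reader $T_\theta$ constructed below.

---

**Algorithm 1** Construct a small consistent NFA

**Require:** $\mathcal P$ and $\mathcal N$ are disjoint finite sets of words.
**Ensure:** The output accepts all of $\mathcal P$ and none of $\mathcal N$.

1. **repeat**
2. &emsp; $L\leftarrow$ the union of $\lceil\log_24n\rceil$ independent copies of $\mathrm{Reader}(\mathcal N)$
3. &emsp; $R\leftarrow$ the same, drawn independently for the reversal of $\mathcal N$
4. &emsp; for every nonempty $w\in\mathcal P$, search exhaustively for a safe bridge covering $w$
5. **until** every search succeeds, and $L$ and $R$ have at most $CK$ states together
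6. **return** $M(L,B,R)$ for the set $B$ of bridges found, with an additional isolated initial and final state if $\varepsilon\in\mathcal P$

---

The output is consistent by construction. What must be shown is that an iteration succeeds with constant probability. Until Section 3.4, we fix a power of two $1<\theta<k$ and put
$$d=k/\theta,\qquad \eta=d/K=1/(C\theta).$$

### 3.1 The skeleton

Let $\#$ be a new symbol. The *window* $\omega(u)$ consists of the last $4d$ symbols of $\#^{4d}u$. A word $u\neq\varepsilon$ is *smooth* if its window has a period of at most $d$. All other words are *breaks*. The window of a smooth word contains no $\#$. When a word $v$ is understood, we write $\omega_t=\omega(v[1..t])$, and call the time $t$ smooth or a break according to $v[1..t]$.

If a smooth window has least period $\pi$, then continuing it periodically produces a set $A$ of $\pi$ windows. We call $A$ its *motif*, and define
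$$\pi_A=\pi,\qquad \mathrm{occ}(\omega)=\sum_{u:\ \omega(u)=\omega}\mathrm{wt}(u),\qquad \rho_A=\max_{\omega\in A}\mathrm{occ}(\omega)/k .$$

**Lemma 3.1**

*(a) A word has at most one smooth child. A smooth word and its smooth child have the same motif.*

*(b) Two smooth times with the same window in $A$ are at least $\pi_A$ apart. Two positive break times whose windows agree in their first $4d-1$ symbols are more than $d$ apart.*

*(c) $\sum_A\pi_A\rho_A\le k$.*

*Proof.* By the theorem of Fine and Wilf, any $2d$ consecutive letters of a smooth window determine its least period and its periodic continuation. This gives (a). In (b), a smaller distance would be a period of the earlier window.

For (c), choose a most frequent window in each motif $A$. Let each of its occurrences in $\mathcal N$ claim its last $\pi_A$ positions. If two claims intersected, their windows would overlap in more than $2d$ letters. They would then have the same motif and hence be equal, contradicting (b). Thus $\sum_A\pi_Ak\rho_A\le k^2$. □

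The *skeleton* $Z$ is the set of prefixes of $\theta$-heavy words of length at least $d^2$. If it is empty, we omit $T_\theta$. Its leaves are incomparable and $\theta$-heavy. Their lengths therefore sum to at most $dk$, and there are at most $\theta$ of them.

Let $c\in Z$ be a break. The smooth nodes of $Z$ reached from $c$ through smooth nodes form a path, the *chain* of $c$. The *atom* of $c$ consists of the chain and of the breaks in $Z$ that are children of $c$ or of a chain node. The atom is *ordinary* if it is a path of at most $d^2$ nodes ending in a break, and *special* otherwise. Let $m_A$ be the number of special atoms whose chain has motif $A$, plus the number of breaks in these atoms. If $m_A>0$, put $\ell_A=\min(d^2,\lceil\pi_Ak/m_A\rceil)$.

**Definition 3.2 (Checkpoints)** *The following nodes are checkpoints.*

1. *The node $\varepsilon$, every break whose atom is special, and every break in a special atom.*
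2. *Going down a sequence of ordinary atoms, each break at distance at least $d^2$ from the preceding checkpoint.*
3. *In the chain of a special atom with motif $A$, the first node of weight less than $\rho_A$, if there is one. Such a node is called an* entry.
4. *In the part of such a chain above the entry (the whole chain if there is no entry), every $\ell_A$-th node and every node that has a sibling in $Z$.*

The *piece* of a checkpoint $f$ consists of the nodes below $f$, down to and including the next checkpoints. These are its *ends*. We identify the piece with $f$. It is *general* if $f$ is a break whose atom is ordinary or has an empty chain. It is *lower* if $f$ is an entry, and *upper* otherwise.

We write $\mathrm{lc}(u)$ for the longest checkpoint that is a prefix of $u$, and $\mathrm{pc}(u)$ for the longest that is a proper prefix. The word $\bar u$ is defined by $u=\mathrm{pc}(u)\,\bar u$.

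The *scale* $D$ of a general piece is $d$. The scale of an upper or lower piece with motif $A$ is the power of two with $D\le\pi_A<2D$.

**Lemma 3.3**

*(a) There are $O(\theta)$ checkpoints. If $c_A$ of them start or lie in special atoms with motif $A$, then $c_A(\ell_A/\pi_A+1)=O(k)$.*

*(b) The nodes of a piece other than its ends form a path. A general or upper piece has depth at most $2d^2$ (at most $\ell_A$ if upper), and its ends are siblings. A lower piece $f$ has $\mathrm{wt}(f)\le k/D$ and at most $d/D$ ends.*

*(c) For every word $U$ of length $4d-1$, only $O(k)$ breaks of $Z$ and $O(k)$ nodes of upper pieces have a window beginning with $U$. A piece contains $O(d)$ breaks with any given window.*

*(d) Let $|v|\ge d$, and let $f$ have scale $D$. There are $O(|v|/D)$ times with $\omega_t=\omega(f)$, and $O(|v|/D)$ pairs $(g,t)$ such that $g$ is an end of $f$ and $\omega_t=\omega(g)$.*

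*Proof.* A special atom involves a leaf or a branching node, or has more than $d^2$ nodes. So there are $O(\theta)$ checkpoints apart from those placed at multiples of $\ell_A$.

The chain nodes considered in item 4 have weight at least $\rho_A$. At most $k$ of them have any given window, so their number $N_A$ is at most $\pi_Ak$. They contribute at most $N_A/\ell_A\le m_A+N_A/d^2$ further checkpoints. Hence $c_A=O(m_A+N_A/d^2)$, and (a) follows.

An entry has weight less than $\rho_A\le k/\pi_A$, and the ends of its piece are incomparable and $\theta$-heavy. The rest of (b) holds by construction.

For (c), apply Lemma 3.1(b) along the paths to the leaves, and use (b) and the count of chain nodes just made. Part (d) also follows from Lemma 3.1(b). Here we use that the windows of siblings differ exactly in their last letter, and that a lower piece has at most $d/D$ ends, all of them breaks. □

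Let $x$ be a finite or infinite word with $\mathrm{lc}(x)=e$. If $e$ is upper, the *exit* of $x$ is its shortest prefix outside $Z$. Otherwise, it is the shortest prefix outside $Z$ that is a break. In both cases we speak of an exit *from* $e$.

In a long periodic stretch, many starting points may lead to the same exit. The next lemma isolates these exits.

**Lemma 3.4** *For each piece $e$, one can choose $O(\log n)$ exits from $e$, called* probes, *with the following properties.*

*(a) If $e$ is upper, every smooth exit from $e$ is a probe.*

*(b) Fix a word $v$ and a break time $t\ge1$. There are $\lesssim d$ prefixes $u$ of $e$ such that $\omega(u)=\omega_t$, $\mathrm{lc}(u\,v[t+1..])=e$, and no probe is a prefix of $u\,v[t+1..]$.*

*Proof.* Part (a) requires at most one probe.

For (b), let $c$ be the last break among the prefixes of $e$. Every $u$ in question is a prefix of $c$. Put $\ell(u)=4d+|c|-|u|$. The suffix of $\#^{4d}c$ of this length is a prefix of $W=\omega_t\,v[t+1..]$. Cover the possible lengths by $O(\log n)$ ranges $[\lambda,3\lambda/2)$ with integer $\lambda\ge4d$, and fix one range.

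Let $U$ be the suffix of $\#^{4d}c$ of length $\lambda$, and $\pi$ its least period. If two values $\ell<\ell'$ occur in the range, then $\ell'-\ell<\lambda/2$ is a period of $W[1..\ell']$, and hence of $U$. So if $\pi>\lambda/2$, at most one value occurs. Otherwise, by the theorem of Fine and Wilf, all values in the range are congruent modulo $\pi$, and $W[1..\ell^*]$ has period $\pi$, where $\ell^*$ is the largest of them.

In the latter case $\pi>d$, since $c\neq\varepsilon$ is a break. Let $Y$ be the infinite periodic continuation of $U$. If $\mathrm{lc}(cY)=e$, make the exit of $cY$ a probe. This choice depends only on $e$ and $\lambda$.

The word $cY$ has a break every $\pi$ letters after $c$. A general piece has depth at most $2d^2$, and a chain contains no break. The first $2d^2+\pi$ letters of $Y$ therefore either complete the probe or rule out $e$ as the last checkpoint. Now $u\,v[t+1..]$ agrees with $cY$ for $\ell^*-\ell(u)$ letters after $c$. Thus $\ell^*-\ell(u)<2d^2+\pi$, which leaves at most $2d+2$ values. □

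### 3.2 Runs

A general or upper piece $f$ is *early* if $|f|<d^2$. Its parameter $Q$ is then the least power of two whose square is at least the depth of the piece. All other pieces have $Q=d$. We take one cloud for each of the $O(\log^2n)$ combinations of kind (general, upper or lower), scale and parameter.

Each piece $f$ receives an *offset* $o_f$ in its cloud. A *pattern* is a pair consisting of a state and a window. For a node $u\ne\varepsilon$ of $Z$, or a probe $u$, put
$$\sigma(u)=o_{\mathrm{pc}(u)}\,\bar u,\qquad\langle u\rangle=(\sigma(u),\omega(u)).$$
The patterns $\langle g\rangle$ of checkpoints $g\neq\varepsilon$ are *triggers*. The following patterns are *stoppers*.

- The pattern of every probe.
- The *gate* of every piece $f$. If $f$ is not lower, this is $(o_f,\omega(f))$. If $f$ is lower and $f=cz$, where $c$ is the last break above $f$, it is $(o_fz^{-1},\omega(c))$. We say that the gate *stands at* $f$ or $c$, respectively.
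- For every checkpoint $g\ne\varepsilon$, a list of $\kappa=\lceil|S|\log^2n/K\rceil\lesssim1$ *random stoppers* $(s,\omega(g))$. The states $s$ are independent and uniform in the cloud $S$ of $\mathrm{pc}(g)$.

A *conflict* is an equality between a stopper and a pattern $\langle u\rangle$ with $u\in Z$, between a trigger $\langle g\rangle$ and a pattern $\langle u\rangle$ with $u\in Z\setminus\{g\}$, or between the gates of distinct pieces. In the *independent model*, the offsets are uniform and independent, and conflicts are ignored.

**Lemma 3.5** *Clouds, random stoppers and offsets without conflicts can be sampled in expected polynomial time so that the following holds. An event determined by the clouds, the random stoppers and $j$ given offsets has at most $2^{j+1}$ times its probability in the independent model.*

*Proof.* Fix a piece $f$. We first count the pairs, within its cloud, of a trigger or stopper and a node with the same window, where at least one of the two belongs to $f$.

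The gate and the probes of $f$ give $\lesssim k$ pairs by Lemma 3.3(c). So do its triggers. Indeed, either its ends are siblings, or $f$ is lower, in which case it has at most $d$ ends and lower pieces contain $O(\theta)$ breaks in all.

There are $\lesssim\theta$ triggers and stoppers altogether, and one with a break window pairs with $O(d)$ nodes of $f$. Those with smooth windows occur only in upper clouds, and give $\lesssim c_A(\ell_A/\pi_A+1)$ pairs with nodes of $f$. The total is $\lesssim k$.

A pair in which both states depend on $o_f$ gives an equation in $o_f$. If its two sides have different lengths, Lemma 2.1(a) applies. Two distinct nodes or probes of $f$ of the same length are siblings, and so have different windows, unless one of them is a probe of a general piece. There are $O(\log n)$ pairs of that sort, each with probability $\lesssim\eta$ by Lemma 2.1(b).

By Lemma 2.1(d), with probability at least $1/2$ these equations exclude at most a quarter of the offsets of every piece. We condition the clouds on this event.

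Next draw the random stoppers. Then draw the offsets one at a time, each uniformly among the values that create no conflict with the earlier choices. Every remaining pair, and every earlier gate, excludes at most one value. At least half of the values are thus available. Each value has conditional probability at most $2/|S|$, which proves the claim. □

The *run* on a word $v$ carries a state and a *label*. At time $0$ it *passes* $\varepsilon$, and has state $o_\varepsilon$ and label $\varepsilon$. Suppose that it has state $s$ and label $u$ at time $t-1$, and that the next letter is $a$. Its *pattern at time $t$* is $(sa,\omega_t)$, and the first applicable rule below is used.

1. If $ua\notin Z$ and $|ua|-|\mathrm{lc}(u)|\le d$, the run dies.
2. If the pattern is a trigger $\langle g\rangle$, the run *passes* $g$. Its state becomes $o_g$ and its label $g$.
3. If the pattern is a stopper, the run dies.
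4. Otherwise, its state becomes $sa$ and its label $ua$.

The label always has window $\omega_t$. It has the form $fX$, where $f$ is the last checkpoint passed and the state is $o_fX$. As there are no conflicts, a run whose label stays in $Z$ survives and passes exactly the checkpoints on its way.

A *departure* is a step with $u\in Z$ and $ua\notin Z$. A *jump* is the passing of a checkpoint $g\ne ua$. The steps from a departure to the next jump, inclusive, form an *excursion*. Its *source* is the last checkpoint passed before the jump, and its *target* is $\mathrm{pc}(g)$. The source and the target have the same cloud.

Given a departure, consider a possible jump to $g$ at time $t$. Let the gate of $\mathrm{pc}(g)$ stand at $c$, and write $g=cz$. The jump is *plausible* if $\omega(c)z$ is not a suffix of $\#^{4d}v[1..t]$, or if the source is lower and $t$ is the first break from the departure onwards.

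**Lemma 3.6** *Every jump is plausible. Given a departure, a checkpoint $c'$ and a time $t'$, at most two plausible jumps lead, without further jumps, to passing $c'$ at time $t'$.*

*Proof.* Suppose that $\omega(c)z$ is such a suffix. Put $t_c=t-|z|$, and let the source $f$ be passed at time $t_0$. If $t_0<t_c$, then undoing the letter permutations shows that the run met the gate of the target at time $t_c$ and died.

Suppose that $f$ is not lower. If $t_0>t_c$, its gate is the pattern of a node between $c$ and $g$, which is a conflict. If $t_0=t_c$, the two gates are equal. Then $f=\mathrm{pc}(g)$, and the passing is not a jump.

If $f$ is lower, then $t_0\ge t_c$ means that no break lies strictly between $t_0$ and $t$. The jump is therefore plausible.

For the second claim, every candidate $g$ is a prefix of $c'$ and determines its time. For all candidates but the highest, the word $\omega(c)z$ does match $v$. At most one of these occurs at the first break. □

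### 3.3 Accidents

Fix $v\in\mathcal N$. We assume that $|v|>d$, since otherwise rule 1 prevents all jumps.

A sequence of possible jumps $(g_1,t_1),\dots,(g_j,t_j)$ determines the targets $e_i=\mathrm{pc}(g_i)$, the sources $f_i=\mathrm{lc}(g_i\,v[t_i+1..])$ and the departure times. Here $(g_0,t_0)=(\varepsilon,0)$. The *opportunities* after a departure are the pairs $(g,t)$ such that $t$ is not before the departure, $\omega(g)=\omega_t$, and $\mathrm{pc}(g)$ has the cloud of the source. We order them by time, breaking ties in a fixed way.

**Definition 3.7 (Scripts)** *The sequence is a* script *if every jump is plausible and among the first $K/16$ opportunities after its departure, and the pieces $f_0,e_1,f_1,\dots,f_{j-1},e_j$ are distinct. It is* extendable *if another departure follows and $f_j$ is distinct from these pieces. Its* mass *is $(8/K)^j$.*

Scripts do not depend on any random choice. The scripts of $v$ have total mass at most $2$. By Lemma 3.6,
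$$\text{the nonempty scripts after which $v$ passes a given checkpoint at a given time have mass }O(1/K).\tag{1}$$

If the run follows a script, then $j$ equations $o_{f_{i-1}}X_i=\sigma(g_i)$ hold, where $X_i$ is the text read since passing $f_{i-1}$. They form a matching. By Lemma 3.5, their probability is at most $2(4/K)^j$.

We shall bound further events conditionally on these equations in the independent model, multiply by the mass, and sum over scripts. Factors polynomial in $j$ are absorbed by the spare factor $2^j$ in the mass.

Consider an excursion that follows an extendable script, and put $I=\{f_0,e_1,\dots,e_j,f_j\}$. The excursion is an *accident* in any of the following cases.

- It is *late*: its jump is not among the first $K/16$ opportunities.
- It is a *hit*: its target lies in $I$.
- It is a *return*: its target is not in $I$, but the run makes a next excursion, whose source is in $I$.

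We consider only the first accident of a run. The jumps before it form a script, and so do all the jumps of a run without accidents. A hit on $g$ is a *slip* if its target is its source and the text read since passing the source has length $|\bar g|$. A slip is *early* if its source is early.

An excursion from a general source is *loose* if, at some break before its jump, its pattern is not $\langle u\rangle$ for any $u\in Z$. One from an upper or lower source is loose if it contains any break before its jump. Other excursions are *tight*. A tight excursion from an upper or lower source jumps at its first break. For upper sources this follows from Lemma 3.4(a), and for lower sources from the fact that all ends are breaks.

For every $v\in\mathcal N$ whose accident is loose and is not an early slip, we create a *mine*. It consists of the state and the last $4D$ symbols at the first break that witnesses looseness, where $D$ is the scale of the source. After all mines have been determined, we add them to rule 3. Accidents always refer to the runs without mines.

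Mines never kill a run whose label stays in $Z$. In general clouds this holds by definition. In the other clouds, the first $4D-1$ letters of a mine have a period less than $2D$ that its last letter violates. By the theorem of Fine and Wilf, the whole word has no period less than $2D$. It therefore matches no smooth node of that cloud, and at the remaining nodes rule 2 takes precedence.

Let $F_v$ be the event that $v$ has an accident which is tight or is an early slip. If $F_v$ does not occur, then the jumps of the mined run form a script.

**Lemma 3.8** *The expected total length of the mines is $\lesssim k$. Moreover, $\Pr[F_v]\lesssim\eta$ for every $v\in\mathcal N$, and $\sum_v\Pr[F_v]^2\lesssim1/C$.*

*Proof.* Fix an extendable script with last source $f$, of scale $D$. In the independent model, $o_f$ is independent of the equations of the script.

**Step 1: accidents other than slips.** We show that they have conditional probability $\lesssim|I|\,|v|/(DK)$.

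For hits, this follows from Lemma 3.3(d), with Observation 2.2 when the target is not $f$ and Lemma 2.1(a) when it is.

For a return to $e\in I$, let $c'$ be the last checkpoint among the prefixes of $e$ whose window has no period less than $D$. The checkpoint reached by the jump has this property, so the run passes $c'$. There are $O(|v|/D)$ possible times for this. Each allows two jumps by Lemma 3.6, and each jump has probability at most $1/K$.

For late excursions, attach to each of the first $N=\lfloor K/16\rfloor$ opportunities $(g,t)$ the state that the cloud reaches from $o_f$ at time $t$. Each $g$ has $O(|v|/D)$ opportunities. By Lemma 2.1(a), the expected number that repeat an earlier state for the same $g$ is $\lesssim N|v|/(DK)$. Hence more than $N/2$ repetitions have probability $\lesssim|v|/(DK)$.

Only $O(\theta)$ opportunities share a time. If there are at most $N/2$ repetitions, a late excursion must therefore survive $N/4$ distinct pairs of a checkpoint and a state. The random stoppers miss all of them with probability at most $\exp(-\kappa N/(4|S|))\le1/K$.

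**Step 2: slips that are not early.** Here $Q=d$, so a slip on a given end has probability $\lesssim(d+|v|/d)/K$. At most $d/D$ ends are possible, because siblings have distinct windows and a lower piece has at most $d/D$ ends. For $|v|\ge d^2$ this again gives $\lesssim|v|/(DK)$.

For words shorter than $d^2$ we sum piece by piece. Let $b_f$ be the number of ends of $f$. A slip from $f$ has probability $\lesssim b_f\eta$.

Summed over these words, the extendable scripts with last source $f$ have mass $\lesssim k/D$. For nonempty scripts, this follows from (1) and Lemma 3.3(d). For the empty script, $f$ is a prefix of $v$ and is not early. It is therefore lower, and $\mathrm{wt}(f)\le k/D$.

Since $\sum_fD\,(k/D)\,b_f\eta=O(k\theta\eta)=O(k/C)$, Steps 1 and 2 give
$$\mathbb E\Big[\sum D\Big]\lesssim k/C,\tag{2}$$
where the sum ranges over the accidents of all $v\in\mathcal N$ other than early slips. This bounds the mines.

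**Step 3: tight accidents.** We show that they have conditional probability $\lesssim|I|\eta$.

If $f$ is upper or lower, the time of the jump is fixed, and the excursion is not late. It is not a slip either, since by Lemma 3.1(a) the extended label and the end would be distinct siblings with equal windows. There are $O(d|I|)$ possible hits, and $\lesssim d|I|$ possible returns by Lemma 3.4(b). Here we use that a run whose label reaches a probe dies before it can jump again. Each possibility has probability $\lesssim1/K$.

Let $f$ be general. At the first break $\tau_1$ of a tight excursion, the pattern is $\langle u_1\rangle$ for some $u_1\in Z$. The run then has the patterns of the successive prefixes of $u_1v[\tau_1+1..]$, starting with $u_1$, until that word reaches a checkpoint or leaves $Z$. In the first case the run jumps. In the second, let $\tau_2$ be the first break from that time onwards, choose $u_2$ in the same way, and continue.

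This produces nodes $u_1,\dots,u_m$ and equations $o_fY_i=\sigma(u_i)$. Given its predecessors, $u_i$ has $O(k)$ possible values. If $\mathrm{pc}(u_i)$ is a new piece, its equation has probability at most $1/K$. Each such step thus contributes a factor $O(1/C)$, including the factor two of Lemma 3.5.

Consider the first $i$, if any, for which $e=\mathrm{pc}(u_i)$ lies in $I$ or is the piece of an earlier $u_h$. For each such $e$ there are $O(d)$ choices of $u_i$.

- If $e\in I\setminus\{f\}$, the equations still form a forest, and the new one has probability at most $1/K$.
- Otherwise, the new equation is equivalent to $o_eY=o_e\bar u_i$ for a word $Y$ with $eY\notin Z$. It has probability $\lesssim1/K$ unless $|Y|=|\bar u_i|$. That happens for at most one $u_i$ in $e$, and the probability is then $\lesssim\eta$.

These cases contribute $\lesssim\sum_iO(1/C)^{i-1}(|I|+i)\eta\lesssim|I|\eta$.

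Suppose that all the pieces are new. A return leaves $\lesssim d|I|$ choices for $u_m$ by Lemma 3.4(b), and so contributes $\lesssim|I|\eta$. Each of the $m$ stretches along $Z$ contains $O(\theta d)=O(k)$ opportunities, and there are none between the stretches. A late excursion therefore needs $m=\Omega(C)$, which has probability at most $\eta$.

**Step 4: summation.** An early slip has probability $\lesssim Q/K\lesssim\min(\eta,\sqrt{|v|}/K)$. Together with Step 3, this gives $\Pr[F_v]\lesssim\eta$. The squares of the probabilities of early slips sum to $\lesssim n_{\mathcal N}/K^2\le1/C^2$.

Since $\eta\theta=1/C$, it now suffices to show that the expected number of tight accidents is $\lesssim\theta$. For general sources this follows from (2), because $D=d$. For the other sources there are three cases.

- A tight return jumps to a break. The argument of Step 1 applies with $d$ in place of $D$, and gives $\lesssim n_{\mathcal N}/(dK)$ in total.
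- A tight hit on an upper piece has at most one possible end per piece. At most $n_{\mathcal N}/d$ words can jump, so the total is again $\lesssim n_{\mathcal N}/(dK)$.
- A tight hit on a lower piece $e$ has probability $\lesssim b_e/K$. Summed over all $v$, the extendable scripts with $e\in I$ have mass $\lesssim k$. This follows from $\mathrm{wt}(e)\le k$ if $e$ is the first source, from (1) if it is a later source, and from Lemma 3.3(d) if it is a target. The total is $\lesssim\sum_ekb_e/K$.

Each of these bounds is $\lesssim\theta$. □

We can now complete the reader. The *deterministic part* of $T_\theta$ simulates the mined run.

If the label $u$ lies in $Z$ at distance less than $d$ from $\mathrm{lc}(u)$, the automaton stores $u$. We call this a *guard state*. Otherwise it stores the cloud state $s$ and the longest suffix $z$ of the window for which some trigger, stopper or mine has the form $(sz',zz')$. If there is no such suffix, it takes $z=\varepsilon$.

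On reading $a$, the new value of $z$ is a suffix of $za$, so this information can be updated and detects all patterns. A guard state determines both the cloud state and the whole window, so the information can be recomputed when the guard states are left.

We also add *counters*. For every motif $A$ that has an entry, and hence satisfies $\rho_A>\theta$, draw a prime $r_A\in[C\rho_A,4C\rho_A]$. For each entry $g$ with this motif, draw $o'_g\in\mathbb Z_{r_A}$. These choices are uniform and independent of the deterministic part.

On passing $g$, the automaton may instead move to the state $(\omega(g),o'_g)$. A state $(\omega,h)$ has a single transition. It reads the letter that continues the period, updates the window and increments $h$.

We call the maximal computation started in this way a *thread*. After passing an entry, the run passes no checkpoint before the next break. Thus at most one thread is active at any time. A thread on $v$ is *clean* if $F_v$ does not occur.

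### 3.4 Correctness

We now also allow $\theta=1$, with $d$ and $\eta$ defined as before. We assign a state $s(x)$ of $\mathrm{Reader}(\mathcal N)$ to three kinds of words.

- For $\theta>1$, the word $x$ is *deep* if $x=gz$, where $g$ is an entry, $|z|>2d^2$, and all words from $g$ down to $x$ are smooth. It need not lie in $Z$. We put $s(x)=(\omega(x),o'_g+|z|)$.
- A word that is not deep is *plain* if $\theta=1$ or $|x|<4d^2$. Let $Q$ be the least power of two with $Q^2\ge\min(|x|,k^2)$. Then $s(x)$ is the state reached on $x$ in the separate cloud of $\mathrm{Reader}(\mathcal N)$ with parameter $Q$.
- Any other $\theta$-heavy word is *near*. It lies in $Z$ within distance $2d^2$ of $\mathrm{lc}(x)$, and this piece is not early. Here $s(x)$ is the state reached by the deterministic part of $T_\theta$.

In each case, $s(x)$ is reachable on $x$. A *match* of $x$ is a pair $(v,t)$ such that $v\in\mathcal N$, $v[1..t]\ne x$, and $s(x)$ is reachable on $v[1..t]$. We classify matches with the help of an event $E_v$.

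- If $x$ is plain, $E_v$ says that $(v,|x|)$ is a match. Only this match is *exceptional*.
- If $x$ is near, $E_v$ says that $F_v$ occurs, or that $(v,|x|)$ is a match reached without jumps and with last checkpoint $\mathrm{lc}(x)$. When $E_v$ occurs, all matches on $v$ are exceptional.
- If $x=gz$ is deep, then $E_v=F_v$. A match is a *counter match* unless its thread started from $g$ at time $t-|z|$. The other matches are exceptional when $E_v$ occurs.

All remaining matches are *generic*.

**Lemma 3.9** *Let $x$ be plain, near or deep. If it is deep, let $A$ be its motif.*

*(a) $\Pr[E_v]\lesssim\eta$ and $\sum_v\Pr[E_v]^2\lesssim1/C$.*

*(b) A given pair is a generic match with probability $\lesssim1/K$. It is a counter match with probability $\lesssim1/(C\rho_A)\le\eta$, even given the deterministic part.*

*(c) The expected number of matches is $\lesssim k$.*

*(d) If $x$ is deep, the expected number of clean threads with motif $A$ is $\lesssim\theta\rho_A$.*

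*(e) Exceptional matches on one word are at least $d$ apart. Moreover, fix a smooth window $\omega^*$. Except with probability $\lesssim1/C$, every interval of smooth times in which $\omega^*$ occurs $m$ times contains $O(1+m/d)$ exceptional matches with window $\omega^*$.*

*Proof.* Suppose first that $x$ is plain. There is at most one exceptional match per word. It is possible only if $|v|\ge|x|\ge1$, and has probability $\lesssim\sqrt{|x|}/K\lesssim\eta$. At most $n_{\mathcal N}/|x|$ words are long enough. All claims now follow from Lemma 2.1. We assume from here on that $x$ is near or deep.

(a) For near $x$, the additional event in $E_v$ has probability $\lesssim\eta$ by Lemma 2.1(b). It concerns at most $n_{\mathcal N}/d^2\le\theta^2$ words. Now use Lemma 3.8.

(b) A thread from another entry has the required counter value with probability $1/r_A$. A thread from $g$ that started at another time has it only if $r_A$ divides a fixed nonzero integer. This proves the claim on counter matches. A generic match of a deep word passes $g$ at a prescribed time after a nonempty script, so (1) applies.

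Let $x=f'X'$ be near, with $f'=\mathrm{lc}(x)$. For a generic match, the jumps up to time $t$ form a script, of length $j$ say. The script determines the label $fX$ at time $t$, where $f$ is the last checkpoint passed. The match requires
$$o_fX=o_{f'}X'.$$
Given the equations of the script, this has probability $\lesssim1/K$ by Observation 2.2 and Lemma 2.1(a), except in two cases. We show that the relevant scripts have mass $O(1/K)$ in both.

In the first case, $f=f'$ and $|X|=|X'|$. If $j=0$, the match is exceptional. If $j\ge1$, then (1) applies.

In the second case, $\{f,f'\}=\{f_{i-1},e_i\}$ for some $i$, and eliminating one offset gives a group word with exponent sum zero. If $i<j$, the first $j-1$ jumps determine $f$ and $|X|$. Lemma 3.6 then leaves two choices for the last jump.

If $i=j$, then $f\ne e_j$, because $g_j$ is a prefix of $f$. So $f=f_{j-1}$, and $g_j$ is the unique end of $f'$ that is a prefix of $f$. The exponent condition reads $|X|-|X_j|=|X'|-|\bar g_j|$. As $t_j$ increases, $|X|$ decreases and $|X_j|$ increases, so there is at most one choice for the last jump.

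(d) Passings of entries without an earlier jump number $O(\theta\rho_A)$, since each entry has weight less than $\rho_A$. By (1), the remaining clean threads from an entry $g$ have expected number $\lesssim\mathrm{occ}(\omega(g))/K\le\rho_A$.

(e) We first show that the deterministic part cannot return to a guard state $u$ in fewer than $d$ steps. Let $u$ lie at distance $i$ from $\mathrm{lc}(u)$. A return needs a jump. By rule 1, the jump occurs more than $d-i$ steps later, and at least $i$ further steps are then needed.

Next consider two visits to a state $s(x)$ that is not a guard state, where $x$ is near. If a checkpoint is passed between them, they are at least $d$ apart. If none is passed, the same follows from Lemma 2.1(c), since $Q=d$. This proves the first claim for near words. For deep words, apply the statement about guard states to $g$.

For the second claim, a deep word has at most one exceptional match in an interval of smooth times, since an entry is passed at most once in a maximal such interval. So let $x$ be near.

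Triggers with smooth windows exist only in upper clouds. Once the label is a node of $Z$ whose last checkpoint is upper, a smooth text keeps it on one chain until the run dies or passes an entry. The interval therefore consists of at most two parts without passings and one part along a chain.

In a part without passings, the distance between matches with window $\omega^*$ is divisible by the period $\pi$ of $\omega^*$ and by a prime $p>d\ge\pi$. There are thus $O(1+m/d)$ of them.

Along the chain, the label equals $x$ at most once. Any other match requires $\sigma(u)=\sigma(x)$ for a node $u\ne x$ of an upper piece with window $\omega^*$, where neither $u$ nor $x$ is a checkpoint. There are $O(k)$ such nodes. Each lies in a different piece from $x$ or has a different length. By Lemmas 2.1(a) and 3.5, the probability that one of them satisfies the equation is $\lesssim k/K$.

(c) The expected numbers of generic, counter and exceptional matches are, respectively, $\lesssim n_{\mathcal N}/K$, $\lesssim\mathrm{occ}(\omega(x))/(C\rho_A)$ and $\lesssim\eta\,n_{\mathcal N}/d$. □

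**Lemma 3.10** *Let $w\in\mathcal P$ be nonempty. With probability at least $1/2$, one copy of $\mathrm{Reader}(\mathcal N)$ and one independent reader for the reversal of $\mathcal N$ admit a safe bridge covering $w$.*

*Proof.* All notions for the right-hand side refer to reversed words.

**Choosing the bridge.** Take the largest power of two $\theta\le k$ for which $w=xay$ with a $\theta$-heavy prefix $x$ and a $\theta$-heavy suffix $y$. For $\theta=1$ we impose no condition. If $\theta=k$, the two prefix trees provide a bridge that covers only $w$. So assume that $\theta<k$.

We may arrange that neither the prefix $xa$ nor the suffix $ay$ is $2\theta$-heavy. Indeed, if $xa$ is $2\theta$-heavy, then $y$ is not, by maximality. In particular $y\ne\varepsilon$, and we can move the cut one letter to the right. The new $x$ and $y$ are still admissible, and the new $ay$ is not $2\theta$-heavy. Repeat this as long as necessary. If no move was needed, argue symmetrically.

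Call a side *open* if its word is deep and $a$ continues its period. Suppose that both sides are open, with motifs $A$ on the left and $A'$ on the right. By symmetry, assume that $\rho_{A'}\le\rho_A$. Move the cut to the right for as long as both sides are open.

During this shift, $x$ stays deep, $y$ stays $\theta$-heavy, and $xa$ does not gain weight. The final suffix $ay$ was deep before the last move, so its weight is less than $\rho_{A'}\le\rho_A$. At most one side is now open.

We use the bridge $(s(x),a,s(y))$, which covers $w$. We bound the probability that it covers some $v=x'ay'\in\mathcal N$.

**Words that agree with $w$ on one side.** Fewer than $2\theta$ words have $x'=x$. Each needs a match on the right at a given position, which has probability $\lesssim\eta$. They contribute $\lesssim1/C$.

The case $y'=y$ is symmetric unless the cut was shifted. In that case there are fewer than $\rho_A$ such words, so their counter matches contribute $\lesssim1/C$. For any other match of $x=gz$, the word $v$ ends in $zay$. This includes the suffix $ay$ from before the shift, so fewer than $2\theta$ words are concerned. They again contribute $\lesssim1/C$.

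**Words that differ from $w$ on both sides.** Now there is a match on each side, and the two sides are independent.

1. One of the matches is generic. By Lemma 3.9(b) and (c), the expected number of such pairs is $\lesssim k/K$.

2. The event $E_v$ occurs on both sides. By Lemma 3.9(a) and the Cauchy–Schwarz inequality, the probability that this happens for some $v$ is $\lesssim1/C$.

3. A side that is not open has a counter match in a clean thread. Since $a$ violates the period, the match is at the last time of its thread. By Lemma 3.9(b) and (d), the expected number of such matches is $\lesssim\theta/C$. The other side matches at the same cut with probability $\lesssim\eta$, so the total is $\lesssim1/C$.

4. None of the above holds. Then the open side, say the left, has a counter match in a clean thread. On the right, $E_v$ occurs, and the match is exceptional or a counter match.

It remains to treat case 4. Let $A$ be the motif of $x$, and consider a thread in which $\omega(x)$ occurs $m$ times. At such a cut, unless it lies in the last $4d+1$ steps of the thread, the window on the right is a fixed smooth word $\omega^*$ determined by $\omega(x)$. These cuts lie in one interval of times that is smooth for the right-hand side.

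We exclude the bad event of Lemma 3.9(e) for $y$ and $\omega^*$. Then $O(1+m/d)$ of these cuts are exceptional matches on the right. None is a counter match, because $a$ continues the period of $\omega^*$ and the right side is not open.

The last $4d+1$ steps add $O(1)$ cuts. Indeed, exceptional matches are at least $d$ apart, and so are counter matches followed by $a$, by Lemma 3.1(b).

The numbers $m$ sum to at most $\mathrm{occ}(\omega(x))\le k\rho_A$. By Lemma 3.9(a), (b) and (d), the expected number of pairs in case 4 is therefore
$$\lesssim\ \eta\cdot\Big(\theta\rho_A+\frac{k\rho_A}{d}\Big)\cdot\frac1{C\rho_A}\ \lesssim\ \frac1C .$$

Altogether, the bridge is unsafe with probability $\lesssim1/C$, which is less than $1/2$. □

### 3.5 Complexity

**Theorem 3.11** *Algorithm 1 runs in expected time polynomial in $n$. It returns an NFA that is consistent with $\mathcal P$ and $\mathcal N$ and has at most $\sqrt{n_{\mathcal N}}\cdot n^{O(1/\log\log n)}$ states.*

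*Proof.* The reader $T_\theta$ has $O(\theta d)=O(k)$ guard states and $\lesssim K$ cloud states. Every other state of its deterministic part is determined by a prefix of a trigger, stopper or mine. The triggers and stoppers have total length $\lesssim\theta d=k$. The mines have expected total length $\lesssim k$ by Lemma 3.8. The counters have $\sum_A\pi_Ar_A\le4K$ states by Lemma 3.1(c).

Hence $L$ and $R$ have $\lesssim K$ states in expectation, and more than $CK$ states with probability at most $1/4$. By Lemma 3.10, applied to the $\lceil\log_24n\rceil$ independent pairs of copies, some search in line 4 fails with probability at most $1/4$. An iteration thus succeeds with probability at least $1/2$.

All objects constructed have polynomial size. Accidents and mines are found by simulating the runs on $\mathcal N$. There are polynomially many bridges, and each is tested by simulation. The output is consistent by Section 2.3 and has at most $C^2k+1$ states. □

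## 4 Lower bounds

Taking the smaller of the output of Algorithm 1 and the prefix tree of $\mathcal P$ gives at most $\min(n_{\mathcal P},\sqrt{n_{\mathcal N}})\cdot n^{o(1)}$ states. The standard fooling-set argument (Glaister and Shallit 1996) shows that this is optimal, up to the factor $n^{o(1)}$, for all proportions of positive and negative data.

**Proposition 4.1** *For all $N_1,N_2\ge6$, there is a binary sample with $n_{\mathcal P}\le N_1$ and $n_{\mathcal N}\le N_2$ for which every consistent NFA has*
$$\Omega\Big(\min\big(N_1/\log N_1,\ \sqrt{N_2/\log N_2}\big)\Big)$$
*states.*

*Proof.* Let $\mathcal P=\{uu\mid u\in\{0,1\}^\ell\}$ and $\mathcal N=\{0,1\}^{2\ell}\setminus\mathcal P$, with $\ell$ as large as the size bounds permit. Choose an accepting run for each $uu$. If two of these runs had the same middle state, the automaton would accept a word of $\mathcal N$. So it has at least $2^\ell$ states. □

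The computational lower bound is the following known result.

**Theorem 4.2** (Chalermsook *et al.* 2014, Theorem 1.4) *For every $\epsilon>0$, it is NP-hard to distinguish binary samples of total length $n$ that have a consistent acyclic deterministic automaton with at most $n^\epsilon$ states from those for which every consistent NFA has at least $n^{1/2-\epsilon}$ states.*

**Corollary 4.3** *The minimum consistent NFA can be approximated within a factor $n^{1/2+o(1)}$ in expected polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot be so approximated within $n^{1/2-\epsilon}$ for any $\epsilon>0$.*

*Proof.* The first claim follows from Theorem 3.11. An algorithm as in the second claim would distinguish the two cases of Theorem 4.2, applied with $\epsilon/3$, with one-sided error. □

## 5 Future work

The main question left open is whether the exponent $1/2$ also holds for branching trees. The lower bounds carry over, since words are monadic trees. Our upper bound uses that a single transition splits an example into two words. In a tree, the subtrees hanging off a path would have to be summarised as well.

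The factor $n^{O(1/\log\log n)}$ comes from the divisor bound in Lemma 2.1(a), and it would be interesting to make it polylogarithmic. We also do not know whether the algorithm can be derandomised, or whether a comparable bound holds for an automaton that accepts every word outside $\mathcal N$.
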